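# Layerwise Gradient Descent: Fitting Separated Data with Wide ReLU Networks in a Constant Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic gradient descent (AGD) sets the learning rate of each layer by minimising an upper bound on the objective. This paper measures what that choice gives up. We keep AGD's ReLU architecture, square loss, random initialisation and gradient directions, and change only the per-layer learning rates. Consider $n$ pairwise non-parallel unit inputs whose unit targets have non-negative inner products, as one-hot labels do. With probability at least 0.9, a three-layer network of suitable large widths reaches any prescribed training error in **seven full-batch steps**, one of which uses a negative rate. With non-negative rates, the error after $8+t$ steps is at most $e^{-ct}$ for an absolute constant $c>0$. In fixed input dimension, the widths are polynomial in the output dimension, the inverse data separation and, for the first result, the inverse error. The second result also holds at polynomial width in every dimension, using depth $O(\sqrt{\log n})$. In contrast, there are $n$ points on a circle for which AGD needs $\Omega(n^{1/3}/\log n)$ steps at depth three. Any optimiser that minimises the underlying bound, with that bound valid along its path, needs $\Omega(n^2)$ steps on the same data.

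## 1 Introduction

Bernstein et al. (2023) argue that a deep network's learning rates can be derived from its architecture. They bound the change in the network's output by the operator norms of the weight updates, turn this into a majorisation of the objective, and minimise it. The result is *automatic gradient descent*. Under three assumptions and a norm prescription, AGD reaches objective $6/(\alpha^2T)$ after $T$ steps, where $\alpha$ is a Polyak–Łojasiewicz constant that depends on the data.

How much faster could training be with the best per-layer rates? One might expect the conditioning of the data to set a limit, since two nearby inputs with different targets make the initial kernel nearly singular. We show that, in wide networks, it sets no limit on the number of steps. A fixed number of gradient steps makes the features of the training examples nearly orthonormal, up to a common scale. The construction has three stages:

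**Step 1: Isolate.** Large steps on the output layer align each neuron's outgoing weights with its activations. A step on the layer below then switches off all neurons except those that barely fire. Almost every survivor fires on just one example. The features are now nearly orthogonal, but their lengths may be very unequal.

**Step 2: Measure.** Two further output steps write the squared length $P_i$ of the $i$th feature vector into the outgoing weights.

**Step 3: Thin.** A second pruning keeps a share of the $i$th example's neurons proportional to $1/P_i$. The unknown lengths cancel, and one more step resets the survivors to a common scale.

**Summary of contributions.** For separated inputs and targets with non-negative inner products, Theorems 1 and 2 give step counts that do not depend on the sample size, the separation or the dimensions. They use none of the three assumptions behind AGD's guarantee. Theorem 3 shows that neither AGD nor its majorisation can match these counts. The results concern iterations on the training set, and the widths and rates involved are far from practical.

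| Method | Depth | Activation | Steps to reach error $\varepsilon$ |
|---|---|---|---|
| AGD, under its assumptions | any | ReLU | $6/(\alpha^2\varepsilon)$ |
| Gradient descent (Allen-Zhu et al., 2019; Zou & Gu, 2019) | any $L$ | ReLU | $\mathrm{poly}(n,L,1/\delta)\log(1/\varepsilon)$ |
| Heavy ball (Wang et al., 2021) | 2 | ReLU | $O(\sqrt\kappa\log(1/\varepsilon))$ |
| Gradient descent (Agarwal et al., 2021) | $\Theta(\log(n/\delta))$ | centred | $O(\log(1/\varepsilon))$ |
| This paper, non-negative rates | 3 | ReLU | $O(\log(1/\varepsilon))$ |
| This paper, one negative rate | 3 | ReLU | $7$ |

**Table 1: Comparing guarantees for square loss.** Here $\delta$ is the data separation and $\kappa$ is a kernel condition number. Initialisations, widths and label conditions differ between rows.

### 1.1 Related work

**Optimisation theory.** Standard analyses of wide networks keep the kernel near its initial value and pay for its conditioning (Table 1). Natural gradient descent avoids that cost by inverting the kernel (Zhang et al., 2019). The closest earlier result for plain gradient steps is due to Agarwal et al. (2021). They show that a random network with a *centred* activation is already well conditioned at logarithmic depth. Uncentred ReLU layers instead push features together, so here the conditioning has to be produced by training. We know of no earlier data-independent step count for general separated data at constant depth.

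Large steps are known to accelerate logistic regression (Wu et al., 2024). A single step can memorise the signs of random labels on Gaussian inputs, for activations such as the absolute value (Daniely, 2020). It can also make the logistic loss small on clustered data (Chatterji et al., 2021). Pang et al. (2026) compute two steps of layerwise training for linear networks.

**Deep learning theory.** Our schedule exploits two observed effects: the loss spike of Lewkowycz et al. (2020) and the sparsifying effect of large steps (Andriushchenko et al., 2023). Training one layer at a time with a large step follows Ba et al. (2022) and Damian et al. (2022). Neurons near their threshold on one example appear in Li & Liang (2018) and Allen-Zhu et al. (2019), and random neurons that fire on one example appear in Dai et al. (2026). We compare finite and infinite width by a mean-field coupling, as in Mei et al. (2018). The two prunings, and the cancellation between them, are to our knowledge new.

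### 1.2 Preliminaries

Write $u^+=\max(u,0)$, with derivative zero at zero. Matrix norms are operator norms unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We absorb AGD's dimensional factors by dividing inputs by $\sqrt{d_0}$, targets by $\sqrt{d_L}$, and the $k$th weight matrix by $\sqrt{d_k/d_{k-1}}$. Then $W_k\in\mathbb R^{d_k\times d_{k-1}}$, inputs and targets are unit vectors, and

$$f(x)=W_L\big(W_{L-1}\cdots(W_1x)^+\cdots\big)^+,\qquad \mathcal L=\frac1{2n}\sum_{i=1}^n\|r_i\|^2,\qquad r_i=f(x_i)-y_i .$$

We assume $n\ge2$. The weights start as independent uniform semi-orthogonal matrices, which is AGD's initialisation. The objective after $t$ steps is $\mathcal L_t$.

**Definition 1 (Layerwise gradient descent).** A *schedule* is an array of rates $\eta_{t,k}$. Step $t$ sets $W_k\leftarrow W_k-\eta_{t,k}\nabla_{W_k}\mathcal L$.

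AGD with gain $\mu$ (by default $\mu=1$) is the choice

$$\eta_{t,k}=\frac{\mu}{L\|\nabla_{W_k}\mathcal L\|_F}\log\frac{1+\sqrt{1+4G}}2,\qquad G=\frac1L\sum_k\|\nabla_{W_k}\mathcal L\|_F .$$

A layer with zero gradient stays fixed.

**Definition 2 (Admissible data).** For $0<\delta\le1$, unit vectors are *$\delta$-separated* if $\|x_i\pm x_l\|\ge\delta$ for all $i\ne l$. A dataset is *$\delta$-admissible* if its inputs are $\delta$-separated and $\langle y_i,y_l\rangle\ge0$ for all $i,l$.

Arbitrary unit targets meet the second condition after replacing $y$ by $(y,1)/\sqrt2$, at the cost of one extra output unit.

**Fact 1 (Arc-cosine kernel; Cho & Saul, 2009).** For standard Gaussian $g$ and unit vectors $x,x'$,

$$2\,\mathbb E\big[\langle g,x\rangle^+\langle g,x'\rangle^+\big]=\psi(\langle x,x'\rangle),\qquad \psi(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$

Since $\psi'(\rho)=1-\arccos(\rho)/\pi$, the function $\psi$ is increasing, convex and 1-Lipschitz. Integration gives

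$$\psi(\rho)\ge c(1+\rho)^{3/2},\qquad \rho+c(1-\rho)^{3/2}\le\psi(\rho)\le\tfrac12(1+\rho).\tag{1}$$

## 2 Layerwise Gradient Descent for Generic Features

This section trains the top two layers on fixed features, with targets whose inner products are non-negative. Section 3 shows that random lower layers supply suitable features. Proofs appear in Appendix A.

### 2.1 Reduction to single neurons

Let $h_1,\dots,h_n\in\mathbb R^M$ be the inputs to $A=W_{L-1}\in\mathbb R^{m\times M}$, and let $B=W_L$. Fix a scale $\nu>0$ and put

$$K_{il}=\langle h_i,h_l\rangle/\nu^2,\qquad \bar m=\max(m,M),\qquad \omega=\nu\sqrt{m/\bar m}.$$

Describe the $j$th neuron by $z\in\mathbb R^n$ and $b\in\mathbb R^{d_L}$, where $z_i=\sqrt{\bar m}\,(Ah_i)_j/\nu$ and $b$ is $\sqrt m$ times the $j$th column of $B$. Writing $\mathbb E$ for the average over neurons, we have $f(x_i)=\omega\,\mathbb E[b\,z_i^+]$.

A gradient step on $B$ with rate $n\beta/\omega$, and one on $A$ with rate $n\omega\alpha/\nu^2$, act on each neuron as follows:

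$$\mathsf{out}(\beta):\ \ b\leftarrow b-\beta\sum_l z_l^+r_l,\qquad\qquad \mathsf{in}(\alpha):\ \ z_i\leftarrow z_i-\alpha\sum_{l:\,z_l>0}K_{il}\langle b,r_l\rangle .$$

Let $\Gamma_{il}=\mathbb E[z_i^+z_l^+]$. Then $\mathsf{out}(\beta)$ multiplies the list of residuals by $I-\beta\omega\Gamma$. A neuron is *alive* if some $z_i>0$. Other neurons never change.

At *infinite width*, $\mathbb E$ denotes expectation over independent initial values $z\sim N(0,K)$ and $b=g\sim N(0,I)$.

**Definition 3 (Regular kernel).** The matrix $K$ is *$Q$-regular* if $n,d_L\le Q$ and, for all $i,l$ and $z\sim N(0,K)$,

$$\tfrac12\le K_{ii}\le2,\qquad K_{il}\ge1/Q,\qquad \mathbb P(z_i>0\text{ and }z_{l'}<0\text{ for all }l'\ne i)\ge1/Q .$$

Throughout this section, $K$ is $Q$-regular, $Q$ exceeds a large absolute constant, and $\tau\le Q^{-C}$ for a sufficiently large $C$. The notation $\tilde O(u)$ means a quantity of norm at most $u\,(Q\log(1/\tau))^C$.

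### 2.2 Deriving the schedule

The schedule has two possible openings. The *positive* opening requires $1/Q\le\omega\le1$. The *signed* opening requires $\tau^3\le\omega\le\tau^2$ and $|K_{ii}-1|\le\tau$.

| Stage | Steps |
|---|---|
| Positive opening | $\mathsf{out}\big((\tau\omega^2nS)^{-1/3}\big)$ three times, then $\mathsf{in}\big(\gamma\tau^2/(\omega n)\big)$ |
| *or* signed opening | $\mathsf{out}(1/\tau)$, then $\mathsf{in}(-3\tau)$ |
| Measure | $\mathsf{out}\big(1/(\omega\tau^4)\big)$ twice |
| Thin | $\mathsf{in}(Q^7\sigma\tau^2)$ |
| Reset | $\mathsf{in}(\sigma/\tau)$ |
| Fit | $\mathsf{out}\big(\tau^2/(\bar\chi\omega\sigma^3)\big)$, repeated |

**Algorithm 1.** Here $S=\|\sum_iy_i\|$, $\gamma=6(4\pi)^5$ and $\sigma=\omega\tau^5$. The constant $\bar\chi$ is $1/216$ after the signed opening, and a large absolute constant after the positive one.

Both prunings are instances of one observation.

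**Lemma 1 (Pruning).** Let $\lambda>0$, and suppose that a neuron satisfies

$$b=b^0+\lambda^{-1}\sum_lz_l^+u_l,\qquad z_i'=z_i-\lambda\sum_{l:\,z_l>0}K_{il}\langle b,v_l\rangle .$$

Assume that $b^0,u_l,v_l=\tilde O(1)$, that $K_{ll}\langle u_l,v_l\rangle\ge2$, and that $\langle u_{l'},v_l\rangle\ge-\tilde O(\tau^{1/3})$ for all $l,l'$. If some $z_i'>0$, then

$$0<\max_lz_l\le\tilde O(\lambda),\qquad b=\tilde O(1),\qquad z'-z=\tilde O(\lambda).$$

**Lemma 2 (Isolation).** At infinite width, either opening produces

$$\Gamma=\tau^3\big(\operatorname{diag}(P)+\tilde O(\tau)\big),\qquad r_i=-y_i+\tilde O(\tau^2),\qquad c/Q\le P_i\le C.$$

The numbers $P_i$ may differ by a factor of order $Q$. The next four steps remove this imbalance without knowing it.

**Lemma 3 (Equalisation).** At infinite width, after the reset step,

$$\Gamma=\sigma^3\tau^{-2}\big(\operatorname{diag}(\chi)+\tilde O(\tau)\big),\qquad r_i=-y_i+\tilde O(\tau),\qquad c\le\chi_i\le C.$$

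With the signed opening, $\chi_i=1/216+\tilde O(\tau)$ for every $i$.

**Proposition 1 (Finite width).** Let $m\ge\tau^{-C}$. With probability at least 0.95 over the initial $A$ and $B$, the positive schedule gives $\mathcal L_{8+t}\le e^{-ct}$ for all $t\ge0$. With the same probability, the signed schedule gives $\mathcal L_7\le\tau$.

## 3 Layerwise Gradient Descent for Deep Learning Problems

### 3.1 Regularity at initialisation

The main requirement of Definition 3 is that each example has a chance of owning a neuron.

**Lemma 4 (Private neurons).** Let $x_1,\dots,x_n\in\mathbb R^k$ be $\delta$-separated unit vectors. Let $z$ be a centred Gaussian vector with covariance $\psi(\langle x_i,x_l\rangle)$. For each $i$,

$$\mathbb P(z_i>0\text{ and }z_l<0\text{ for all }l\ne i)\ge(\delta/2k)^{Ck}.$$

**Lemma 5 (One random layer).** Let $x_1,\dots,x_n\in\mathbb R^k$ have $\delta$-separated directions and squared norms in $[2/3,3/2]$. Let $Q\ge d_L(2k/\delta)^{Ck}$ and $M\ge Q^C$, and let $W\in\mathbb R^{M\times k}$ be uniform semi-orthogonal. With probability at least 0.99, the matrix $K_{il}=2\langle(Wx_i)^+,(Wx_l)^+\rangle$ is $Q$-regular and satisfies $|K_{ii}-\|x_i\|^2|\le Cn/\sqrt M$.

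These bounds are exponential in $k$. A little more depth makes $k$ a constant.

**Lemma 6 (Bottleneck).** There is an absolute constant $k$ with the following property. Pass $\delta$-separated inputs through $\ell=\lceil C\sqrt{\log n}\rceil$ random ReLU layers of width $M_0=\lceil(nd_0/\delta)^C\rceil$, and then one of width $k$. Multiply the outputs by $(2^{\ell+1}M_0/k)^{1/2}$. With probability at least 0.97, they have squared norms in $[2/3,3/2]$ and $(\delta/n)^C$-separated directions.

### 3.2 Convergence analysis

**Theorem 1 (Absolute linear rate).** Consider a $\delta$-admissible dataset and either of the following networks:

- **(a)** depth three, with any common hidden width $m\ge d_L^C(2d_0/\delta)^{Cd_0}$;
- **(b)** depth $O(\sqrt{\log n})$, with suitable widths, all at most $(nd_0d_L/\delta)^C$.

There is a schedule of non-negative rates such that, with probability at least 0.9 over the initialisation,

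$$\mathcal L_{8+t}\le e^{-ct}\qquad\text{for all }t\ge0 .$$

The schedule depends only on $n,\delta,d_0,d_L$ and $\|\sum_iy_i\|$. In case (a), it does not depend on $m$.

**Theorem 2 (Seven steps).** Given $n,\delta,d_0,d_L$ and $0<\varepsilon<1$, there are a three-layer architecture with hidden widths at most $(d_L/\varepsilon)^C(2d_0/\delta)^{Cd_0}$ and a seven-step schedule with the following property. For every $\delta$-admissible dataset of that size and those dimensions,

$$\mathcal L_7\le\varepsilon$$

with probability at least 0.9 over the initialisation. Each step updates one layer, and only the second step has a negative rate.

### 3.3 Lower bounds

Deep relative trust (Bernstein et al., 2020; 2023) bounds the change in output under an update $\Delta$ by

$$D(\Delta)=\prod_k\big(\|W_k\|+\|\Delta_k\|\big)-\prod_k\|W_k\| .$$

Under the orthogonality assumption of Bernstein et al. (2023), the updated objective is therefore at most

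$$\mathcal M(\Delta)=\mathcal L+\langle\nabla\mathcal L,\Delta\rangle+\tfrac12D(\Delta)^2 .$$

AGD minimises a simplified form of $\mathcal M$ in which the weight norms are held at their initial values. We treat both forms.

**Theorem 3 (Cost of the majorisation).** Suppose that the examples split into pairs, each with inputs at distance at most $\delta\le1$ and with orthogonal targets. Start from weights of operator norm one, at any widths and any depth $L$. Suppose that $\mathcal L_T\le1/50$.

1. If every update minimises $\mathcal M$ along its own ray, and the updated objective is at most $\mathcal M(\Delta)$, then $T\ge\frac14(\delta^{-1}-1)^2$. The update directions may be arbitrary.
2. If the optimiser is AGD with gain $\mu$, then $T\ge\dfrac{\delta^{-1/L}-1}{\mu\log(3\delta^{-1/L})}$.
3. For any optimiser, some update has $\|\Delta_k\|\ge(\delta^{-1/(LT)}-1)\|W_k\|$.

For example, take an even number $n$ of equally spaced points on a quarter circle, with two alternating one-hot labels. This dataset is admissible with $\delta=\Theta(1/n)$. At depth three and width polynomial in $n$, Theorem 1 reaches objective $1/50$ in a constant number of steps. On the same network, AGD with constant gain needs $\Omega(n^{1/3}/\log n)$ steps, and the optimisers in part 1 need $\Omega(n^2)$. Part 3 shows that any constant-step method must make polynomially large relative updates.

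## 4 Discussion

The per-layer learning rates that AGD eliminates can be worth an unbounded factor in the number of steps. In wide networks and on admissible data, they remove the dependence on conditioning altogether. In particular, no iteration lower bound that grows with $n$ or $1/\delta$ can hold for all layerwise schedules at all widths.

The construction pays for this with large widths and large rates. It uses exact full-batch gradients, passes through large loss spikes, and leaves AGD's weight-norm prescription after initialisation. It says nothing about test error or total arithmetic cost.

**Directions for future work.**

- *Signs.* Can non-negative rates reach every accuracy in a fixed number of steps?
- *Size.* Can constant depth and polynomial width be achieved together in every input dimension?
- *Monotonicity.* Theorem 3 covers one family of majorisations. We do not know whether a schedule that never increases the objective can match Theorem 1.

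## A Proofs

### Proof of Lemma 1 (Pruning)

Put $s=\max_lz_l$. If $s\le0$, nothing moves, so assume $s>0$. Substituting for $b$ and bounding the cross terms gives

$$z_i'\le z_i-\sum_lK_{il}z_l^+\langle u_l,v_l\rangle+\tilde O(\tau^{1/3})s+\tilde O(\lambda).$$

Every term of the sum is non-negative. The term $l=i$ is at least $2z_i^+$, and the term at which $z_l=s$ is at least $s/Q$. So the sum is at least their average, $z_i^++s/(2Q)$. Hence $z_i'\le-s/(4Q)+\tilde O(\lambda)$ for all $i$. Survival forces $s=\tilde O(\lambda)$, and the bounds on $b$ and $z'-z$ follow. ∎

### Proof of Lemma 2 (Isolation)

*Gaussian tails.* Call a neuron *typical* if its initial $z$ and $g$ have norm at most $Q\log(1/\tau)$. All rates in Algorithm 1 are at most $\tau^{-C}$ in size. By induction over the at most eight steps before fitting, all residuals are at most $\tau^{-C}$, and each neuron's norm grows by a factor of at most $\tau^{-C}$.

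Gaussian tails at this threshold decay faster than every power of $\tau$. Atypical neurons therefore contribute $O(\tau^{100})$ to every output and every entry of $\Gamma$. In this proof and the next, we argue for typical neurons and add or remove the others freely in expectations.

*The opening.* The initial output is zero, so $r=-y$. We claim that either opening has the form

$$b=g+\tau^{-1}\sum_lz_l^+u_l,\qquad z_i'=z_i-\tau\sum_{l:\,z_l>0}K_{il}\langle b,v_l\rangle,\tag{2}$$

where

$$\|u_l\|,\|v_l\|\le C,\qquad K_{ll}\langle u_l,v_l\rangle\ge2,\qquad \langle u_{l'},v_l\rangle,\ \langle y_l,v_l\rangle\ge-\tilde O(\tau^{1/3}).\tag{3}$$

For the signed opening, $u_l=y_l$. The residual after its first step is $-y+(\omega/\tau)\Gamma y$. Thus $v_l=3y_l+\tilde O(\tau)$, and (3) holds.

For the positive opening, let $\beta=(\tau\omega^2nS)^{-1/3}$. The residual after $j$ output steps is $-(I-\beta\omega\Gamma)^jy$, and $1/(\beta\omega)=\tilde O(\tau^{1/3})$. Keeping the leading terms gives

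$$u_l=\frac{(\Gamma^2y)_l}{nS}+\tilde O(\tau^{1/3}),\qquad v_l=\gamma\,\frac{(\Gamma^3y)_l}{n^2S}+\tilde O(\tau^{1/3}).$$

By Fact 1, every entry of the initial $\Gamma$ lies in $[1/(4\pi),1]$. So both fractions have the form $S^{-1}\sum_ja_jy_j$. The coefficients lie in $[(4\pi)^{-2},1]$ for the first and in $[(4\pi)^{-3},1]$ for the second.

Since all $\langle y_j,y_{j'}\rangle\ge0$ and these inner products sum to $S^2$, each fraction has norm at most one. A fraction of the first kind and one of the second have inner product at least $(4\pi)^{-5}$. Each also has non-negative inner product with every target. This proves (3).

*The survivors.* Apply Lemma 1 with $\lambda=\tau$. Choose $\theta=\tau(Q\log(1/\tau))^{C_1}$, with $C_1$ so large that every survivor has $0<\max_lz_l\le\theta/2$ and $\|z'-z\|\le\theta/2$. In terms of its initial $z$, each survivor is of one of two kinds:

- *private to $i$*, meaning that $0<z_i\le\theta$ and $z_l<-\theta$ for all $l\ne i$;
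- *mixed*, meaning that two coordinates lie in $[-\theta,\theta]$.

A survivor that is private to $i$ has $z_l'\le-\theta/2$ for all $l\neq i$.

Let $\phi$ be the angle between the Gaussian variables $z_i$ and $z_l$. Regularity gives $\phi/(2\pi)=\mathbb P(z_i>0>z_l)\ge1/Q$ and $\phi\le\pi/2$. So $z_l^\perp=z_l-(K_{li}/K_{ii})z_i$, which is independent of $z_i$, has density at most $Q$. In particular, a neuron is mixed with probability $\tilde O(\tau^2)$.

Define

$$p_i=(2\pi K_{ii})^{-1/2}\,\mathbb P(z_l^\perp<0\text{ for all }l\ne i).$$

Because $K_{li}\ge0$, the event in Definition 3 implies the event in this formula. Hence $c/Q\le p_i\le1$. Changing each threshold by $O(\theta)$ changes this probability by $\tilde O(\tau)$. So, jointly with the event of being private to $i$, the variable $z_i$ has density $p_i(1+\tilde O(\tau))$ on $(0,\theta]$. This holds independently of $g$.

Fix $i$ and set

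$$q=K_{ii}v_i,\qquad \kappa=\langle u_i,q\rangle\in[2,C],\qquad \xi=-\langle g,q\rangle .$$

By (3), $c\le\|q\|\le C$. For a neuron private to $i$, equation (2) reads

$$b=g+(z_i/\tau)u_i,\qquad z_i'=\tau\xi-(\kappa-1)z_i .\tag{4}$$

Take $C_1$ large enough that $\tau\xi\le\theta$ for typical $g$. Given $g$, the positive values of $z_i'$ then fill $(0,\tau\xi)$, with density

$$\frac{p_i}{\kappa-1}\big(1+\tilde O(\tau)\big).\tag{5}$$

Integrating $(z_i')^2$, private neurons contribute $\tau^3(P_i+\tilde O(\tau))$ to $\Gamma_{ii}$, where

$$P_i=\frac{p_i\,\mathbb E(\xi^+)^3}{3(\kappa-1)}\in[c/Q,\,C].\tag{6}$$

They contribute nothing off the diagonal. Mixed neurons have probability $\tilde O(\tau^2)$ and activations $\tilde O(\tau)$, so they contribute $\tilde O(\tau^4)$ to each entry. Finally, survivors have probability $\tilde O(\tau)$, activations $\tilde O(\tau)$ and $b=\tilde O(1)$. The output is therefore $\tilde O(\tau^2)$. ∎

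### Proof of Lemma 3 (Equalisation)

*Measuring and thinning.* By Lemma 2, each measuring step multiplies the residuals by $-\tau^{-1}(\operatorname{diag}(P)+\tilde O(\tau))$. The three successive residuals are

$$-y_l+\tilde O(\tau^2),\qquad \tau^{-1}\big(P_ly_l+\tilde O(\tau)\big),\qquad -\tau^{-2}\big(P_l^2y_l+\tilde O(\tau)\big).$$

The first two drive the measuring steps, and the third drives the thinning step. These steps therefore give

$$b'=b+\sigma^{-1}\sum_l(z_l')^+u_l',\qquad z_i''=z_i'-\sigma\sum_{l:\,z_l'>0}K_{il}\langle b',v_l'\rangle,\tag{7}$$

with

$$u_l'=-P_ly_l+\tilde O(\tau),\qquad v_l'=-Q^7P_l^2y_l+\tilde O(\tau).$$

In particular,

$$\langle u_l',v_l'\rangle\ge cQ^4,\qquad \langle u_{l'}',v_l'\rangle\ge-\tilde O(\tau).\tag{8}$$

Lemma 1 applies with $\lambda=\sigma$ and $b^0=b$. Every survivor has $0<\max_lz_l'\le\tilde O(\sigma)$, $b'=\tilde O(1)$ and $z''-z'=\tilde O(\sigma)$.

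The residual is now $-y+\tilde O(\tau)$. The reset step moves each survivor by $\tilde O(\sigma/\tau)$, to a value $z'''$. Since $\sigma/\tau\le\tau^4$, private neurons still fire on no other example, and the residual remains $-y+\tilde O(\tau)$.

*Private neurons.* Consider a neuron private to $i$, and write $z_i'=\sigma s$ with $s>0$. Define the linear form

$$X=\langle g,y_i\rangle+\frac{\xi\,\langle u_i,y_i\rangle}{\kappa-1}.$$

Choose $s_*=\tilde O(1)$ so that neurons with $s>s_*$ die in the thinning step, and so that $s_*\ge X/P_i$ for every typical $g$.

For $s\le s_*$, equation (4) gives $\langle b,y_i\rangle=X+\tilde O(\tau)$. Then (7) gives

$$\langle b',y_i\rangle=X-P_is+\tilde O(\tau),\qquad z_i''/\sigma=s+K_{ii}Q^7P_i^2(X-P_is)+\tilde O(\tau).$$

If $z_i''\le0$, the neuron is dead and $X-P_is\le\tilde O(\tau)$. If $z_i''>0$, the reset adds $(\sigma/\tau)(K_{ii}\langle b',y_i\rangle+\tilde O(\tau))$ to $z_i''=\tilde O(\sigma)$. In both cases,

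$$(z_i''')^+=\frac\sigma\tau\Big(K_{ii}(X-P_is)^++\tilde O(\tau)\Big).$$

By (5), given $g$, the variable $s$ has density $\frac{\sigma p_i}{\kappa-1}(1+\tilde O(\tau))$ on $(0,\tau\xi/\sigma)$. When $\xi>0$, this interval contains $(0,s_*)$, except on a set of $g$ of probability $\tilde O(\tau)$. Also,

$$\int_0^\infty\big((X-P_is)^+\big)^2\,ds=\frac{(X^+)^3}{3P_i}.$$

So private neurons contribute $\sigma^3\tau^{-2}(\chi_i+\tilde O(\tau))$ to $\Gamma_{ii}$, where

$$\chi_i=\frac{p_iK_{ii}^2\,\mathbb E[\mathbf 1_{\xi>0}(X^+)^3]}{3(\kappa-1)P_i}=\frac{K_{ii}^2\,\mathbb E[\mathbf 1_{\xi>0}(X^+)^3]}{\mathbb E(\xi^+)^3}.$$

The second equality uses (6), and it is here that the unknown $p_i$ cancels.

*Mixed neurons.* Fix an initial $z$ and an index $j$ with $z_j>0$. By (2) and (3), each $z_i'$ is affine in $g$. Its derivative in the direction $u_j$ is

$$-\tau\sum_{l:\,z_l>0}K_{il}\langle u_j,v_l\rangle\in\big[-CQ\tau,\ -\tau/(2Q)\big].\tag{9}$$

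So, given $z$, the variable $z_i'$ has density $\tilde O(1/\tau)$. Surviving the thinning step requires $|z_i'|\le\tilde O(\sigma)$ for some $i$. Mixed survivors therefore have probability $\tilde O(\tau^2\cdot\sigma/\tau)$. Their final activations are $\tilde O(\sigma/\tau)$, so they contribute $\sigma^3\tau^{-2}\tilde O(\tau)$ to each entry of $\Gamma$.

*The size of $\chi_i$.* The forms $X$ and $\xi$ have norm at most $C$, and $\|q\|\ge c$. Thus $\chi_i\le C$. For the lower bound, put

$$b_0=y_i+q/\|q\|,\qquad g_0=b_0-\langle b_0,q\rangle u_i .$$

Then $\|g_0\|\le C$, and (3) gives

$$\xi(g_0)=(\kappa-1)\langle b_0,q\rangle\ge\|q\|/2,\qquad X(g_0)=\langle b_0,y_i\rangle\ge1/2 .$$

Both forms depend only on the projection of $g$ onto a subspace of dimension at most two. With probability at least $c$, this projection is so close to that of $g_0$ that $\xi>0$ and $X\ge1/4$. Hence $\chi_i\ge c$.

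For the signed opening, $u_i=y_i$, $q=3y_i+\tilde O(\tau)$ and $\kappa=3+\tilde O(\tau)$. So $X=\xi/6+\tilde O(\tau)$, which gives $\chi_i=6^{-3}+\tilde O(\tau)$. ∎

### Proof of Proposition 1 (Finite width)

*Coupling the initialisation.* A uniform $N\times k$ matrix with orthonormal columns can be written as $G(G^\top G)^{-1/2}$, where $G$ is standard Gaussian. Moreover,

$$\mathbb E\|G^\top G/N-I\|_F^2\le2k^2/N.\tag{10}$$

The restriction of $A$ to the span of the $h_i$ consists of the first $m$ rows of such a matrix, with $N=\bar m$ and $k\le n$. The matrix $B^\top$ is another such matrix, with $N=m$ and $k=d_L$.

Write $R=(\log m/\tau)^C$, allowing $C$ to increase a bounded number of times. We can couple the $m$ neurons to independent *ideal* neurons drawn from the infinite-width law. By (10) and Gaussian tails, with probability at least 0.99, all neurons have norm at most $R$ and each is within $R/\sqrt m$ of its ideal copy. We evolve the ideal neurons with the infinite-width residuals, so they remain independent.

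*Few neurons sit near a threshold.* We claim that, just before each $\mathsf{in}$ step, every ideal preactivation lies in $[-a,a]$ with probability $\tilde O(a/\tau)$, for all $a>0$.

This is immediate for $z$. For $z'$ it follows from (9), since $z'=z$ when the neuron is not alive.

For $z''$, we again have $z''=z'$ unless some $z'_l>0$. Fix $z$ and $j$ with $z_j>0$, and move $g$ along a line in the direction $u_j$. By (9), the line splits into at most $n+1$ intervals on which $F=\{l:z_l'>0\}$ is constant. On each interval, (7) reads

$$z_i''=z_i'-\sum_{l,l'\in F}K_{il}\langle u'_{l'},v_l'\rangle z'_{l'}-\sigma\sum_{l\in F}K_{il}\langle b,v_l'\rangle .$$

If $F\ne\emptyset$, then (8) and (9) show that its derivative is at least $-CQ\tau+cQ^2\tau-\tilde O(\tau^2)\ge\tau$. Integrating the Gaussian density along the line proves the claim.

*Tracking.* We maintain two statements through the at most eight steps before fitting:

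1. All actual and ideal neurons have norm at most $R$.
2. All but a fraction $R/\sqrt m$ of the actual neurons are within $R/\sqrt m$ of their copies.

The first persists because the rates and residuals are at most $R$. Together with Chebyshev's inequality for the ideal averages, the two statements show that the residuals and $\Gamma$ are within $R/\sqrt m$ of their infinite-width values.

An $\mathsf{out}$ step is $R$-Lipschitz in the neuron and the residuals on this bounded set, so it preserves the second statement. The same holds for an $\mathsf{in}$ step, for each neuron that fires on the same examples as its copy. A close pair can fire on different examples only if an ideal preactivation is within $R/\sqrt m$ of zero. By the claim and Markov's inequality, this affects a fraction of at most $R/\sqrt m$, after increasing $C$.

We use Chebyshev's and Markov's inequalities a bounded number of times, so their total failure probability can be kept below 0.04. For $m\ge\tau^{-C}$ with $C$ large enough, $R/\sqrt m\le\tau^{100}$. As $\sigma\ge\tau^8$, the conclusions of Lemma 3 hold for the finite network.

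*Fitting.* The objective is now at most one. Each fitting step leaves $\Gamma$ unchanged and multiplies the residuals by

$$I-\operatorname{diag}(\chi)/\bar\chi+\tilde O(\tau).$$

After the positive opening, this matrix has norm at most $1-c$, and eight steps have been used. After the signed opening, it has norm $\tilde O(\tau)$, and six steps have been used. In the latter case $\mathcal L_7=\tilde O(\tau^2)\le\tau$. ∎

### Proof of Lemma 4 (Private neurons)

Extend $z$ to the rotation-invariant Gaussian process $Z$ on the unit sphere with covariance $\psi(\langle x,x'\rangle)$. By (1), $Z(x)-Z(x')$ has variance at most $\|x-x'\|^2$.

Put $r=(\delta/2k)^C$ and $t=4\sqrt{k\log(1/r)}$, with $C$ so large that $rt\le\delta^2/10$. Take an $r$-net of the sphere of size $N\le(3/r)^k$. Separation also gives $n\le(3/\delta)^k$.

Some net point maximises $Z$ over the net with probability at least $1/N$. Rotate the net so that this point is $x_i$. Except with probability $2(n+1)e^{-t^2/2}\le1/(2N)$, we have $|Z(x_i)|\le t$, and every $Z(x_l)$ is within $rt$ of the value at a nearest net point.

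Now cover $[-t,t]$ by at most $3/r$ intervals of length $rt$. For some number $a$ with $|a|\le t$, the event

$$E=\{Z(x_i)\ge a,\ \ Z(x_l)\le a+2rt\text{ for all }l\}$$

has probability at least $r/(6N)$.

Define $F(x)=\langle x,x_i\rangle-1-a+\delta^2/4$. For $l\neq i$ we have $\langle x_l,x_i\rangle\le1-\delta^2/2$. So on $E$, the process $Z+F$ is positive at $x_i$ and negative at all other $x_l$.

The covariance of $Z$ has the feature map $x\mapsto\sqrt2\langle g,x\rangle^+$ in Gaussian $L^2$. Pairing this map with $\sqrt\pi$ gives the constant function $1$. Pairing it with $\sqrt2\langle g,x_i\rangle$ gives $\langle x,x_i\rangle$. So $F$ has Cameron–Martin norm $\|F\|\le Ct$.

For any measurable set $\mathcal C$, the Cameron–Martin formula and Cauchy–Schwarz give

$$\mathbb P(Z+F\in\mathcal C)\le\mathbb P(Z\in\mathcal C)^{1/2}e^{\|F\|^2/2}.$$

The required probability is therefore at least $(r/6N)^2e^{-Ct^2}\ge r^{Ck}$. ∎

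### Proof of Lemma 5 (One random layer)

Restrict $W$ to the span of the inputs and write it as $G(G^\top G)^{-1/2}$. This matrix differs from $G/\sqrt M$ by at most $\|G^\top G/M-I\|$. Apply (10), Fact 1 and Chebyshev's inequality. With probability at least $1-\zeta$, for all $i,l$,

$$\Big|\frac{K_{il}}{\|x_i\|\|x_l\|}-\psi\big(\cos\angle(x_i,x_l)\big)\Big|\le\frac{Cn}{\sqrt{\zeta M}}.\tag{11}$$

This estimate holds for any non-zero inputs of dimension at most $M$. Take $\zeta=0.01$.

Let $K^\infty_{il}=\|x_i\|\|x_l\|\psi(\cos\angle(x_i,x_l))$. Its entries are at least $c\delta^3$ by (1). Rescaling Gaussian coordinates does not change their signs, so Lemma 4 bounds its sign probabilities below by $2/Q$.

Couple $N(0,K)$ and $N(0,K^\infty)$ by applying the two matrix square roots to one Gaussian vector. Since $\|K^{1/2}-(K^\infty)^{1/2}\|\le\|K-K^\infty\|^{1/2}$, their sign patterns differ with probability at most $Cn\|K-K^\infty\|^{1/2}$. For $M\ge Q^C$ this is at most $1/Q$. The remaining conditions follow from (11) and $n\le(3/\delta)^k$. ∎

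### Proof of Lemma 6 (Bottleneck)

Apply (11) to each of the $\ell$ wide layers, with $\zeta=0.01/\ell$. Each layer halves squared norms and applies $\psi$ to cosines, up to the error in (11). As $\psi$ is 1-Lipschitz, the errors add. By (1), the $\ell$-fold iterate of $\psi$ satisfies

$$2^{-\ell}(1-\rho)\le1-\psi^{\circ\ell}(\rho)\le C/\ell^2 .$$

The upper bound comes from the recurrence $s_{j+1}\le s_j-cs_j^{3/2}$.

Note that $2^\ell\le n^C$, and take the exponent in $M_0$ large. The features then have squared norms $2^{-\ell}(1\pm0.01)$. Their directions $e_i$ have pairwise distances between $c2^{-\ell/2}\delta$ and $C/\ell$.

Write the bottleneck matrix as $(GG^\top)^{-1/2}G$, where $G$ is $k\times M_0$ standard Gaussian. Choose $k$ large, and then the constant in $\ell$ large. Each of the following events has probability at least 0.995.

1. We have $\|(Ge_1)^+\|^2\in[0.45k,0.55k]$, and at least two coordinates of $Ge_1$ exceed one.
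2. Every coordinate of every $G(e_i-e_1)$ is at most $0.01$ in size. Here we use that their standard deviations are at most $C/\ell$.
3. For all $i\neq l$, every $2\times2$ minor of $(Ge_i,Ge_l)$ is at least $c\sin\angle(e_i,e_l)/n^2$ in size. Indeed, each minor is $\sin\angle(e_i,e_l)$ times the determinant of a standard Gaussian $2\times2$ matrix, and that determinant has bounded density.
4. We have $\|GG^\top/M_0-I\|\le C/\sqrt{M_0}$.

The first two events give $2\|(Ge_i)^+\|^2/k\in[0.87,1.14]$. They also give two coordinates that are positive for every $i$. The corresponding minor is unchanged by ReLU, so the third event separates the directions of the $(Ge_i)^+$ by $(\delta/n)^C$. These vectors are non-negative, so they are also far from antipodal.

By the fourth event, passing from $G/\sqrt{M_0}$ to the semi-orthogonal matrix changes these norms and directions by a relative amount $O(M_0^{-1/2})$. For a large enough exponent in $M_0$, this is below half the separation. ∎

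### Proof of Theorem 1 (Absolute linear rate)

For (a), take $Q=d_L(2d_0/\delta)^{Cd_0}$, $\tau=Q^{-C}$, $M=m$ and $\nu=\omega=1/\sqrt2$. Lemma 5 makes $K$ regular. Conditionally on $W_1$, apply Proposition 1 with the positive opening. The rates in Algorithm 1, and their conversion into rates for $A$ and $B$, do not involve $m$.

For (b), use the layers of Lemma 6, then two hidden layers of width $m$, then the output layer. The depth is $\ell+4$. Take

$$\nu=\omega=\big(2^{-\ell}k/(4M_0)\big)^{1/2}.$$

Since $k$ is an absolute constant, Lemmas 5 and 6 make $K$ regular for some $Q=(nd_0d_L/\delta)^C$, which we may take to be at least $1/\omega$. Set $\tau=Q^{-C}$ and $m=\lceil\tau^{-C}\rceil$, and apply Proposition 1.

In both cases the total failure probability is at most $0.03+0.01+0.05<0.1$. ∎

### Proof of Theorem 2 (Seven steps)

Take $Q=d_L(2d_0/\delta)^{Cd_0}$ and $\tau=\min(\varepsilon,Q^{-C})$. Let the second hidden layer have width $m=\lceil\tau^{-C}\rceil$, and the first have width $M=\lceil m/\tau^4\rceil$. With $\nu=1/\sqrt2$, we get $\omega=\sqrt{m/(2M)}\in[\tau^3,\tau^2]$.

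By Lemma 5, $K$ is regular and $|K_{ii}-1|\le\tau$ with probability at least 0.99. Proposition 1 with the signed opening then gives $\mathcal L_7\le\tau\le\varepsilon$. This schedule does not involve $S$, so it is the same for every admissible dataset. ∎

### Proof of Theorem 3 (Cost of the majorisation)

Let $\Pi=\prod_k\|W_k\|$. The network is $\Pi$-Lipschitz, so each pair of examples satisfies $\|r_i\|+\|r_l\|\ge\sqrt2-\delta\Pi$. Summing over pairs gives

$$\mathcal L\ge\tfrac18\big((\sqrt2-\delta\Pi)^+\big)^2 .$$

Thus $\mathcal L_T\le1/50$ forces $\Pi_T\ge1/\delta$, whereas $\Pi_0=1$. One step multiplies $\Pi$ by at most $\prod_k(1+\|\Delta_k\|/\|W_k\|)$, which proves part 3.

For part 1, the function $s\mapsto D(s\Delta)$ is convex on $s\ge0$ and vanishes at zero. Its derivative at $s=1$ is therefore at least $D(\Delta)$. Stationarity of $\mathcal M(s\Delta)$ at $s=1$ gives $-\langle\nabla\mathcal L,\Delta\rangle\ge D(\Delta)^2$.

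So step $t$ lowers the objective by at least $D_t^2/2$, where $D_t$ is the value of $D$ at that update. Since $\mathcal L_0\le2$, we obtain $\sum_tD_t^2\le4$. Cauchy–Schwarz then gives

$$1/\delta\le\Pi_T\le1+\sum_tD_t\le1+2\sqrt T .$$

For part 2, let $N=\max(1,\max_k\|W_k\|)$. Each layer's gradient has Frobenius norm at most $N^{L-1}(N^L+1)$, so $G\le2N^{2L}$. Hence

$$\log\frac{1+\sqrt{1+4G}}2\le\log(1+\sqrt G)\le L\log(3N).$$

One AGD step therefore raises $N$ by at most $\mu\log(3N)$. The quantity $N$ starts at one and must reach $\delta^{-1/L}$. Until it does, each increment is at most $\mu\log(3\delta^{-1/L})$, which gives the stated bound. ∎
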